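# Sharp Worst-Case Scaling Laws For Image Reconstruction From Noisy Undersampled Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Klug and Heckel observed that learned denoising, accelerated MRI, and super-resolution improve only slowly beyond moderate training set sizes. They explained this with the error floor of a linear subspace model. We determine how far such an explanation extends to arbitrary image distributions, for $n$ bounded measurements in Gaussian noise of fixed variance, as $n\to\infty$.

For every undersampling operator with orthonormal rows, we construct distributions for which denoising needs no training data, while reconstruction can stay on a plateau above its floor for exponentially many examples. We then prove that this example is extremal. Each image has an exponent $J$, given by the slope of its entropy power as a function of the noise variance. For every image distribution, forward map, and $[0,1]$-valued loss of subexponential rank, $e^{n(r+\varepsilon)}$ examples give excess risk at most $\mathbb P(J>r)+\varepsilon$. In our example, $e^{n(r-\varepsilon)}$ examples leave excess risk at least $\mathbb P(J>r)-o(1)$. The sample size in the upper bound can be exponentially smaller than the classical mutual information threshold. The learner is not computationally efficient.

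## 1 Introduction

Methods for image reconstruction are trained on examples, and examples can be expensive. It therefore matters when further examples stop being useful.

Klug and Heckel [KH22] measured learning curves for denoising, accelerated MRI, and super-resolution. All three flatten, with super-resolution flattening last. For denoising signals from a subspace, they bounded the risk in terms of an error floor and a learning error. They left open whether more data would recover the fine details that their MRI models miss, and whether it would help under other quality metrics.

In this work, we ask how late a gain from more data can arrive when neither the image distribution nor the learner is restricted. We make three contributions.

- **A lower bound for undersampled reconstruction.** For any undersampling operator with orthonormal rows, we construct classes whose optimal learning curves have plateaus of up to exponential length. The optimal denoising curve of the same class is flat from the start, at every fixed noise level.

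- **A matching upper bound for all distributions.** For bounded measurements in Gaussian noise and large $n$, the gain still available after $e^{n(r+\varepsilon)}$ examples is at most $\varepsilon$ plus the fraction of images with $J>r$. The bound holds for every forward map and every $[0,1]$-valued loss of subexponential rank. Such losses include normalized squared error, patchwise metrics on quantized images, and diagnostic labels.

- **Learning the measurement distribution.** The same number of noisy measurements suffices to learn their density with $L^1$ error at most $3\mathbb P(J>r)+\varepsilon$.

Thus a flat learning curve does not by itself show that the floor is near. The dependence of the optimal denoising error on the noise level does give a guarantee, because it determines $J$.

## 2 Related work

**Scaling laws for inverse problems.** Finite-sample theory for linear denoisers is developed in [KH22; KAH23; GAH26], and tight bounds for gradient descent in linear regression are given in [Kim+26]. Levin and Nadler [LN11] estimate denoising floors from large collections of patches.

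Our lower bound is elementary and combines two known ideas. The first is that rare types produce missing-mass learning curves [Fel20; Hut21]. The second is that the kernel of the forward operator is where learned reconstructions fail [Got+20]. The main work of this paper is to show that nothing worse can happen.

**The role of sample size under Gaussian noise.** General bounds for learning a Gaussian-smoothed distribution are exponential in the dimension [Gol+20]. For information-stable sources, the smoothed empirical measure becomes accurate at about $e^{I}$ examples, where $I$ is the mutual information between signal and observation [HV93]. Related thresholds for kernel estimators and diffusion models are studied in [BM24; HKG26]. We know of no earlier guarantee below this threshold that needs no structural model of the distribution.

**Origins of the techniques.** The exponent $J$ is a per-image version of the deficit in Stam's inequality. Eldan, Lehec, and Shenfeld [ELS20] show that a small log-Sobolev deficit forces closeness to a Gaussian mixture. We need deficits proportional to $n$, a sharp count of components, and accuracy in $L^1$. Representing a multimodal law by Langevin runs from many starting points follows [KLV24]. Relating mixing to the number of large eigenvalues follows [ABS10]. Our subsampling step is the soft covering argument of [HV93].

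## 3 Problem setup

We observe
$$y=u+\sigma z,\qquad u=A(x)\in\mathbb R^n,\qquad z\sim\mathcal N(0,I).$$
The forward map $A$ and the variance $v=\sigma^2$ are known. The image $x$ has an unknown distribution $P$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|=|\cdot|/\sqrt n$, and we assume $\|u\|\le B$.

A learner maps $N$ independent pairs $(x_i,y_i)$ to a rule $f$. Its *excess risk* is $\mathbb E\,\ell(x,f(y))$ minus the smallest risk attainable when $P$ is known.

**Losses.** Let the outputs $a$ range over a finite set of any size, such as all floating-point images. A loss $\ell\in[0,1]$ has *rank at most $D$* if
$$\ell(x,a)=\sum_{i=1}^D\psi_i(x)\chi_i(a),\qquad |\psi_i|,|\chi_i|\le1 .$$
Normalized squared error on bounded images with $d$ pixels has rank at most $d+2$, and the same holds for $d$ bounded features. An average of losses over patches of fixed size on quantized images, such as normalized SSIM loss, has rank $O(d)$. Misclassification of a label with $D$ values has rank at most $D$.

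**The exponent of an image.** Let $p_t$ be the density of $u+\sqrt t\,z$, and define
$$h_u(t)=-\frac1n\mathbb E_z\log p_t(u+\sqrt t\,z),\qquad \mathcal E_u(t)=\frac{e^{2h_u(t)}}{2\pi e}.$$
Fix any $v_0\in(0,v)$ and set
$$J=J(u)=\frac12\log\max\left\{1,\ \frac{\mathcal E_u(v)-\mathcal E_u(v_0)}{v-v_0}\right\}.$$

This quantity is determined by denoising errors. Let $m_u(s)$ be the expected error $\|u-\hat u\|^2$ on the input $u$, where $\hat u$ is the posterior mean at noise variance $1/s$. Fact (F8) in Appendix C gives
$$\mathcal E_u(t)=t\exp\int_0^{1/t}m_u(s)\,ds. \tag{1}$$

## 4 A lower bound for undersampled reconstruction

We consider matrices $A\in\mathbb R^{n\times d}$ with orthonormal rows and $d>n$. Examples are inpainting, super-resolution from normalized block averages, and real-valued single-coil MRI with a fixed mask.

**Theorem 1.** *Fix $0<v_0<v$, $V\ge0$, and $0<R<\frac12\log\big(1+\frac1{V+v}\big)$. Let $A$ be as above, and let $\pi$ be a probability vector with at most $e^{nR}$ entries. There is a finite class $\mathcal P$ of bounded image distributions, all with the same law of $Ax$ and with $\|Ax\|\le1+\sqrt V$, such that:*

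*(a) For denoising $x$ at any fixed noise variance, a rule that uses no training data has excess squared error $o(1)$, uniformly over $\mathcal P$.*

*(b) For reconstructing $x$ from $Ax+\sigma z$ under the loss $\|x-a\|^2$, the minimax excess risk over $\mathcal P$ is*
$$\sum_i\pi_i(1-\pi_i)^N+o(1).$$

*(c) There is an index $I\sim\pi$ with $J-\frac1n\log(1/\pi_I)\to0$ in probability. For fixed $r,\varepsilon>0$ and $N\le e^{n(r-\varepsilon)}$, the minimax excess risk is at least $\mathbb P(J>r)-o(1)$.*

*The error terms vanish as $n\to\infty$, uniformly in $A$, $\pi$, and $N$. For a variant of the class, (b) and (c) hold with a $\{0,1\}$-valued loss of rank at most $n$.*

The proof is in Appendix A.

**Discussion.** Spread half of $\pi$ evenly over $10^3$ entries and half over $10^{12}$ entries. For large $n$, the excess risk falls from $1$ to about $1/2$ by $N=10^4$. It stays within $0.005$ of $1/2$ until $N=10^{10}$, and it is below $0.005$ at $N=10^{13}$. This is the curve of the best learner, so larger networks cannot remove the plateau. By (a), denoising curves for the same images give no sign of the later gain.

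## 5 A matching upper bound for all image distributions

**Theorem 2.** *Fix $B$, $0<v_0<v$, $r\ge0$, and $\varepsilon\in(0,1)$. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $N\ge e^{n(r+\varepsilon)}$.*

*(a) For every forward map and every loss $\ell\in[0,1]$ of rank at most $e^{cn}$, there is a learner such that, for every $P$ with $\|A(x)\|\le B$,*
$$\text{excess risk}\le\mathbb P(J>r)+\varepsilon .$$

*(b) There is an estimate $\hat p$, computed from $y_1,\dots,y_N$ alone, such that for every such $P$,*
$$\mathbb E\int|\hat p-p_v|\le3\,\mathbb P(J>r)+\varepsilon .$$

*(c) Let $x\in\mathbb R^n$ with $\|x\|\le B$, and compute $J$ for $u=x$. With this $J$, part (a) holds for reconstruction from $Ax+\sigma z$, for every matrix $A$ of operator norm at most one.*

The proof is in Appendix B. Theorem 1(c) shows that neither the exponent $r$ nor the coefficient of $\mathbb P(J>r)$ in (a) can be reduced. Part (c) bounds the data needs of all these linear problems at once, in terms of the optimal errors for image denoising.

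**Comparison with the mutual information.** The quantity $i(u)=\frac12\log(\mathcal E_u(v)/v)$ has mean $I(u;y)/n$. By (1), $\mathcal E_u(t)/t$ is nonincreasing and at least one, which implies $J(u)\le i(u)$.

The gap can be large. Suppose that $\mathcal E_u(t)\to e^{2R}(V+t)$ in probability at $t=v_0$ and $t=v$. Then $e^{n(R+\varepsilon)}$ examples suffice, whereas the mutual information threshold is $e^{nR+o(n)}(1+V/v)^{n/2}$. Nothing else about the distribution is assumed.

**Idea of the proof.** We first show that slightly less noisy measurements lie in one of a limited number of sets of nearly minimal volume, which we call containers. This locates the distribution only coarsely. Coarse knowledge is not enough, since a single hidden bit per image determines the loss in Theorem 1.

We therefore show that Gaussian smoothing maps the functions on a container close to a low-dimensional space, with exponentially small error. The logarithm of the number of containers and the dimension of this space are both at most about $e^{nr}$.

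## 6 Conclusion

Under Gaussian measurement noise and in high dimensions, the worst-case learning curve on the scale $r=(\log N)/n$ is the tail $\mathbb P(J>r)$. Undersampled reconstruction attains it even when denoising has nothing left to learn.

**Limitations.** Our results are asymptotic, and $n_0$ is very large. The learner searches an enormous finite class. The distributions in Theorem 1 are artificial and do not show that natural images have late gains. Theorem 2 requires noise, so it does not cover noiseless super-resolution.

**Future research.** It would be useful to estimate the distribution of $J$ from trained denoisers through (1). We also do not know whether Theorem 2 extends to all Lipschitz losses, without a bound on the rank.

## A Proof of Theorem 1: Lower bound for undersampled reconstruction

Both proofs use the following observation. We have $\nabla\log p_t(y)=(\mathbb E[u\mid y]-y)/t$, and so $\|\nabla\log p_t(y)\|\le(B+\|y\|)/t$. The Gaussian Poincaré inequality gives, for $t\in[v_0,v]$,
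$$\operatorname{Var}_z\Big(\tfrac1n\log p_t(u+\sqrt t\,z)\Big)=O(1/n). \tag{2}$$

**Construction.** By Shannon's coding theorem, there are $\lceil e^{nR}\rceil$ codewords with $\|c_i\|\le1$ that can be decoded in Gaussian noise of variance $V+v$ with maximal error probability $o(1)$. Draw $I\sim\pi$ and set
$$u=c_I+\sqrt V g,$$
where $g$ is standard Gaussian conditioned on $\|g\|\le1$. The conditioning event has probability at least $1/2$. Hence $I$ can still be decoded from $y$ with error $o(1)$.

Let $\iota(u)$ be the most likely index given $u$. Then $\iota(u)=I$ with probability $1-o(1)$, so the law $\pi'$ of $\iota(u)$ satisfies $\sum_i|\pi_i-\pi_i'|=o(1)$.

Fix a unit vector $e\in\ker A$. For each sign vector $b$, let $P_b$ be the law of
$$x=A^{\mathsf T}u+\sqrt n\,b_{\iota(u)}\,e .$$
Then $Ax=u$. The class $\mathcal P$ consists of all $P_b$.

**Proof of (a).** All images lie in a known subspace of dimension $n+1$, and we project onto it. Let $Q$ be the law of $x$ with $b_{\iota(u)}$ replaced by an independent uniform sign. Let $f_t$ be the posterior mean under $Q$ at noise variance $1/t$.

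Since $P_b\le2Q$, fact (F8) shows that the excess error of $f_t$ under $P_b$ integrates over $t>0$ to at most $2\log2/n$. For noise variance $1/s$, use the average of $f_t$ over $t\in[s,s+n^{-3/4}]$.

On this interval, the noise laws differ by $O(n^{-1/4})$ in total variation, by Pinsker's inequality. The loss is bounded and convex, and the optimal error is nonincreasing in $t$. The excess error of the average is therefore $O(n^{-1/4})$.

**Proof of (b).** The optimal estimate of the component $A^{\mathsf T}u$ does not depend on $b$ and needs no data. If $b$ is known, the error along $e$ is $o(1)$, because $\iota(u)$ can be decoded from $y$.

Consider the learner that decodes the index, copies the sign of a training image with that index, and outputs zero along $e$ if there is none. Its error along $e$ is at most $\sum_i\pi_i'(1-\pi_i')^N+o(1)$.

Conversely, draw $b$ uniformly. If $\iota(u)$ does not occur in the training set, its sign is uniform given the training set, $u$, and $y$. Every learner then has conditional error at least one along $e$. This event has probability $\sum_i\pi_i'(1-\pi_i')^N$.

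The function $t\mapsto t(1-t)^N$ is $1$-Lipschitz on $[0,1]$, so we may replace $\pi'$ by $\pi$.

For the variant, take $b_i\in\{1/n,2/n,\dots,1\}$, and let the loss indicate a wrong guess of $b_{\iota(u)}$. On an unseen index, every guess fails with probability $1-1/n$. The rest is unchanged.

**Proof of (c).** Let $t\in\{v_0,v\}$ and $y_t=u+\sqrt t\,z$. Let $p_t^\circ$ be the density of $y_t$ when $g$ is not conditioned. In that model, decodability implies that the posterior probability of the true index tends to one. Bayes' formula gives
$$-\tfrac1n\log p_t^\circ(y_t)=\tfrac1n\log(1/\pi_I)+\tfrac12\log\big(2\pi e(V+t)\big)+o(1)$$
in probability. Conditioning on $\|g\|\le1$ at most doubles probabilities, so the same holds in our model.

The variable $\log(p_t/p_t^\circ)(y_t)$ is at most $\log2$, and it is below $-k$ with probability at most $e^{-k}$. With (2), we obtain $\mathcal E_u(t)=\pi_I^{-2/n}(V+t)+o(1)$ in probability. This proves the formula for $J$.

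Finally, if $N\le e^{n(r-\varepsilon)}$, then $(1-\pi_i)^N\ge1-e^{-n\varepsilon/2}$ whenever $\pi_i\le e^{-n(r-\varepsilon/2)}$. These indices have total probability at least $\mathbb P(J>r)-o(1)$. ∎

## B Proof of Theorem 2: Risk bound for arbitrary distributions

The theorem follows from a covering bound, proven in Section B.1.

**Proposition 1.** *There is $c\in(0,\varepsilon/4]$ such that, for large $n$, there is a finite set $\mathcal Z\subset L^1(\mathbb R^n)$ with $\log\#\mathcal Z\le e^{n(r+\varepsilon/2)}$ and the following property. For every $P$ and $A$ with $\|u\|\le B$, there is an event $\Omega$, on an extended probability space, with*
$$\mathbb P(\Omega^c)\le\mathbb P(J>r)+\varepsilon/4 .$$
*For every $\psi$ with $|\psi|\le1$, the density $Z_\psi$ of the signed measure $\mathbb E[\psi(x)1_\Omega1_{y\in\cdot}]$ is within $e^{-2cn}$ of $\mathcal Z$ in $L^1$.*

**Proof of (a).** Each tuple $(Z_1,\dots,Z_D)\in\mathcal Z^D$ defines the rule $y\mapsto\arg\min_a\sum_i\chi_i(a)Z_i(y)$. For any rule $f$,
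$$\mathbb E[\ell(x,f(y))1_\Omega]=\int\sum_i\chi_i(f(y))Z_{\psi_i}(y)\,dy .$$
Replacing each $Z_{\psi_i}$ by its approximant changes this by at most $De^{-2cn}$. Hence one of our rules has excess risk at most $\mathbb P(\Omega^c)+2e^{-cn}$.

The learner picks the rule with the smallest training loss. By Hoeffding's inequality, this adds $O\big(\sqrt{(1+D\log\#\mathcal Z)/N}\big)=o(1)$.

**Proof of (b).** Taking $\psi=1$ shows that $p_v$ is within $\mathbb P(\Omega^c)+e^{-2cn}$ of $\mathcal Z$. Following [Yat85], choose $\hat p\in\mathcal Z$ whose integrals against the functions $\operatorname{sign}(Z-Z')$, $Z,Z'\in\mathcal Z$, are uniformly closest to the empirical means. By the triangle inequality, its $L^1$ error is at most three times the smallest error in $\mathcal Z$, plus twice the largest empirical deviation. The latter has expectation $o(1)$.

**Proof of (c).** The measurement can be generated as $A(x+\sigma z)+\sigma(I-AA^{\mathsf T})^{1/2}z'$. Apply Proposition 1 with $u=x$, and push $\mathcal Z$ through this Markov kernel. Kernels contract total variation, so the proof of (a) applies with densities taken relative to a common dominating measure. ∎

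### B.1 Proof of Proposition 1

**Constants.** Set $\varepsilon_1=\varepsilon/16$ and $r_1=r+\varepsilon_1$. Choose $v_1\in(v_0,v)$ with $(v-v_0)/(v_1-v_0)<e^{2\varepsilon_1}$, and let $\eta=v-v_1$. We then choose $c_1$, $\varepsilon_2$, and $\kappa\le\min(\eta,1)$, in this order.

Constants $C$ depend only on $B,v_0,v,r,\varepsilon$. Constants $C_\kappa$ may also depend on $\kappa$. All $o(1)$ terms are uniform in $P$ and $A$. We write $h(\cdot)$ for differential entropy and $|G|$ for the volume of a set.

**Splitting the distribution into pieces.** For $t\in[v_0,v]$, we have $|h_u(t)|\le C$ because $\|u\|\le B$. Round $h_u(t)$ down to a multiple of $n^{-1/4}$ at the four variances
$$t\in\{v_0,\ v_1,\ v_1+\kappa,\ v\}.$$
The rounded values split $\{J\le r\}$ into $O(n)$ events. We discard those of probability below $n^{-2}$, which loses mass $o(1)$, and call the others *pieces*.

Fix a piece $E$ with rounded values $H(t)$, and write $y_t=u+\sqrt t\,z$. By (2),
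$$\mathbb E\Big[\big(\tfrac1n\log p_t(y_t)+H(t)\big)^2\,\Big|\,E\Big]=O(n^{-1/2}). \tag{3}$$
Let $E'\subset E$ be any event with $\mathbb P(E'\mid E)\ge n^{-1/4}$, possibly involving additional randomness. The law of $y_t$ given $E'$ has relative entropy at most $\log(1/\mathbb P(E'))=O(\log n)$ with respect to $p_t$. With (3) and Cauchy–Schwarz, this gives
$$h(y_t\mid E')=n\big(H(t)+o(1)\big). \tag{4}$$

Define
$$H=H(v_1),\qquad F=2\pi e\cdot e^{2r_1-2H}.$$
Note that $F\in[1/C,C]$. By (F2), the entropy power $e^{2h(y_t\mid E)/n}/(2\pi e)$ is nondecreasing and concave in $t$. By (4) and $J\le r$, it grows by at most $e^{2r}(v-v_0)+o(1)$ between $v_0$ and $v$. Its slope beyond $v_1$ is therefore at most $e^{2r}(v-v_0)/(v_1-v_0)+o(1)$. For large $n$, it follows that
$$H(v_1+t)\le H+\tfrac12\log(1+tF),\qquad t\in\{\kappa,\eta\}. \tag{5}$$

We now state the two main lemmas, which are proven in Appendix C. Let $\Phi$ denote convolution with $\mathcal N(0,\eta I)$.

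**Lemma 1 (Containers).** *For every $\varepsilon_2\in(0,1)$, small enough $\kappa$, and large $n$, there is a family $\mathcal G$ of sets with $\log\#\mathcal G\le e^{n(r+7\varepsilon_1)}$ such that every piece of every distribution has a set $G\in\mathcal G$ with*
$$|G|\le e^{n(H+\varepsilon_2)},\qquad \mathbb P(y_{v_1}\notin G\mid E)\le\varepsilon_2 .$$

**Lemma 2 (Smoothing has low rank).** *Fix $\eta$, $\varepsilon_1$, and a compact subset of $(0,\infty)$ in which $\Delta$ ranges. There is $c_1>0$ such that the following holds for large $n$. Let $0<|G|<\infty$ and $S=\{\Phi1_G\ge e^{-n\Delta}\}$. There is an orthogonal projection $\Pi$ on $L^2(G)$ of rank at most*
$$|G|\left(\frac{e^{2\Delta}-1}{2\pi e\,\eta}\right)^{n/2}e^{\varepsilon_1n}$$
*such that $\int_S|\Phi(g-\Pi g)|\le e^{-c_1n}|G|^{1/2}\|g\|_{L^2}$ for all $g\in L^2(G)$.*

**The event $\Omega$.** For each piece, set
$$\Delta_0=\tfrac12\log(1+\eta F),\qquad\Delta=\tfrac12\log(1+e^{2\varepsilon_1}\eta F).$$
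Take $c_1$ from Lemma 2. Choose $\varepsilon_2\le\min(\varepsilon_1,c_1/2)$ so that $\Delta-\Delta_0\ge3\varepsilon_2$ for all $F\in[1/C,C]$. Take $G$ from Lemma 1, and $S$ and $\Pi$ from Lemma 2.

Write $y=y_{v_1}+\sqrt\eta\,z'$ with independent $z'$, and let
$$E_1=E\cap\big\{y_{v_1}\in G,\ p_{v_1}(y_{v_1})\le e^{-n(H-\varepsilon_2)}\big\}.$$
By Lemma 1 and (3), $\mathbb P(E_1\mid E)\ge1-\varepsilon_2-o(1)$. Let $\Omega$ be the union of the events $E_1\cap\{y\in S\}$ over all pieces.

By (3) and (5), given $E$, the vector $y$ lies in $S'=\{p_v\ge e^{-n(H+\Delta_0+\varepsilon_2)}\}$ with probability $1-o(1)$. This set has volume at most $e^{n(H+\Delta_0+\varepsilon_2)}$. The sub-probability density of $y$ on $E_1$ is at most $e^{-n(H-\varepsilon_2)}\Phi1_G$. Therefore
$$\mathbb P(E_1,\ y\in S'\setminus S)\le e^{n(2\varepsilon_2+\Delta_0-\Delta)}\le e^{-n\varepsilon_2}.$$
Summing over the pieces gives $\mathbb P(\Omega^c)\le\mathbb P(J>r)+\varepsilon_2+o(1)$, as required.

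**The set $\mathcal Z$.** We have $Z_\psi=\sum_E1_S\,\Phi g_E$, where $g_E$ is the density of $\mathbb E[\psi(x)1_{E_1}1_{y_{v_1}\in\cdot}]$. The function $g_E$ vanishes outside $G$, has $L^1$ norm at most one, and is bounded by $e^{-n(H-\varepsilon_2)}$. Hence
$$\|g_E\|_{L^2}\le\beta:=e^{-n(H-\varepsilon_2)/2}.$$
By the definitions of $F$ and $\Delta$, the rank of $\Pi$ is at most $e^{n(r_1+2\varepsilon_1+\varepsilon_2)}\le e^{n(r+4\varepsilon_1)}$.

Take an $e^{-c_1n}\beta$-net of the ball of radius $\beta$ in the range of $\Pi$. Its logarithmic size is $O(n)$ times the rank. The net point $\hat g_E$ nearest to $\Pi g_E$ satisfies
$$\int_S|\Phi(g_E-\hat g_E)|\le2e^{-c_1n}|G|^{1/2}\beta\le2e^{-c_1n/2}.$$

The set $S$ and the net depend only on $(H,G)$. Let $\mathcal Z$ consist of all sums of at most $Cn$ functions $1_S\Phi\hat g$, where $H$ is a rounded value, $G\in\mathcal G$ has volume at most $e^{n(H+\varepsilon_2)}$, and $\hat g$ is a net point. Then $\log\#\mathcal Z\le e^{n(r+8\varepsilon_1)}$ for large $n$. The proposition follows with $c=\min(c_1/5,\varepsilon/4)$. ∎

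## C Auxiliary proofs

### C.1 Results from the literature

Write $\mathrm{FI}(\nu)=\mathbb E_\nu|\nabla\log\nu|^2$ and $\mathrm{FI}(\nu\,\|\,q)=\mathbb E_\nu|\nabla\log(\nu/q)|^2$. The Wasserstein distances $W_1$ and $W_2$ use the norm $\|\cdot\|$. In (F1)–(F3), all laws have finite second moments.

**(F1)** [Sta59] $h(\nu)\ge\frac n2\log\big(2\pi e\,n/\mathrm{FI}(\nu)\big)$.

**(F2)** [Cos85; Sta59] The function $t\mapsto e^{2h(X+\sqrt tz)/n}$ is nondecreasing and concave. By de Bruijn's identity and the monotonicity of Fisher information,
$$\mathrm{FI}(X+\sqrt tz)\le\min\Big\{\tfrac nt,\ \tfrac2t\big(h(X+\sqrt tz)-h(X)\big)\Big\}.$$

**(F3)** [OV00, the HWI inequality with zero curvature] $h(\nu')\le h(\nu)+\sqrt{n\,\mathrm{FI}(\nu)}\;W_2(\nu,\nu')$.

**(F4)** [LL86] For a bounded $a$-Lipschitz function $\psi$ and $\kappa>0$, there is an $a$-Lipschitz function $\tilde\psi$ with $1/\kappa$-Lipschitz gradient and $\psi-a^2\kappa\le\tilde\psi\le\psi$.

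**(F5)** [Caf00] A density $e^{-U}$ with $\nabla^2U\succeq I$ is a $1$-Lipschitz image of $\mathcal N(0,I)$.

**(F6)** [Bal+22, Theorem 2] Let $q\propto e^{-U}$, where $U\in C^2$ has $\lambda$-Lipschitz gradient. Let $\gamma<1/(6\lambda)$, and let $\mathsf B$ be a Brownian motion. Let $\nu_t$ be the law of the Langevin iteration
$$X_t=X_{k\gamma}-(t-k\gamma)\nabla U(X_{k\gamma})+\sqrt2\,(\mathsf B_t-\mathsf B_{k\gamma}),\qquad t\in[k\gamma,(k+1)\gamma].$$
If $\tau$ is a multiple of $\gamma$, then $\frac1\tau\int_0^\tau\mathrm{FI}(\nu_t\,\|\,q)\,dt\le2\,\mathrm{KL}(\nu_0\,\|\,q)/\tau+8\lambda^2n\gamma$.

**(F7)** [BC15] For $\alpha>1$, let $N_\alpha(f)=(\int f^\alpha)^{-2/(n(\alpha-1))}$ and $b_\alpha=\alpha^{1/(\alpha-1)}/e$. Probability densities satisfy $N_\alpha(f*g)\ge b_\alpha\big(N_\alpha(f)+N_\alpha(g)\big)$.

**(F8)** [Ver10] Let $P$ and $Q$ have bounded support. Let $\delta(t)$ be the unnormalized excess squared error, under $P$, of the posterior mean for $Q$ at noise variance $1/t$. Then
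$$\tfrac12\int_0^s\delta(t)\,dt=\mathrm{KL}\big(P*\mathcal N(0,I/s)\,\|\,Q*\mathcal N(0,I/s)\big)\le\mathrm{KL}(P\,\|\,Q).$$

### C.2 Proof of Lemma 1

Fix a piece $E$, and let $\mu$ be the law of $y_{v_1}$ given $E$. We use the metric
$$\rho(\mu,\nu)=\inf\mathbb E\min(\|y-w\|,1),$$
where the infimum is over couplings. It is bounded by $W_1$ and by the total variation distance.

For $t\in(0,1)$, the set $G_t=\{p_{v_1}\ge e^{-n(H+t)}\}$ has volume at most $e^{n(H+t)}$. By (3), with $\mu$-probability $1-o(1)$ a point lies in $G_{t/2}$ and has norm at most $B+2\sigma$. On the ball of radius $B+2\sigma+1$, the function $\frac1n\log p_{v_1}$ is $C$-Lipschitz for $\|\cdot\|$. Markov's inequality gives, for every law $\nu$,
$$\nu(G_t^c)\le C\rho(\mu,\nu)/t+o(1). \tag{6}$$
It thus suffices to cover all possible laws $\mu$ in the metric $\rho$.

**Step 1: Entropy of nearby laws.** We claim that every density $q$ with $\mathbb E_q\|w\|^2\le C_\kappa$ satisfies
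$$h(q)\le h(\mu)+n\Big(\sqrt F\,W_1(\mu,q)+\kappa F/2+o(1)\Big). \tag{7}$$

Work conditionally on $E$, and couple $w\sim q$ with $y_{v_1}$ optimally for $W_1$. Split $[0,\log n]$ into intervals of length at most $1/\log n$, and add the interval $(\log n,\infty)$. Let $j$ be the index of the interval containing $\|w-y_{v_1}\|$. It takes $O(\log^2n)$ values.

Add the same independent noise $\sqrt\kappa\,z''$ to both vectors, which turns $y_{v_1}$ into $y_{v_1+\kappa}$. Let $nF_j$ be the Fisher information of $y_{v_1+\kappa}$ given $j$, and let $d_j^2=\mathbb E[\|w-y_{v_1}\|^2\mid j]$. Applying (F3) for each $j$ gives
$$h(q)\le h(w+\sqrt\kappa z''\mid j)+O(\log n)\le h(y_{v_1+\kappa})+n\,\mathbb E\big[\sqrt{F_j}\,d_j\big]+O(\log n).$$

Consider a bounded interval of probability at least $n^{-1/4}$. For it, (F2), (4), and (5) give $F_j\le F+o(1)$, and we have $d_j\le\mathbb E[\|w-y_{v_1}\|\mid j]+1/\log n$. The remaining intervals have total probability $o(1)$ and $F_j\le1/\kappa$. By Cauchy–Schwarz, they contribute $o(1)$ to the expectation.

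Finally, $h(y_{v_1+\kappa})\le h(\mu)+n(\kappa F/2+o(1))$ by (4) and (5). This proves (7).

**Step 2: A smooth surrogate.** Set $F_1=e^{2\varepsilon_1}F$. Let $\mathcal F$ be the set of functions $\varphi$ with $\varphi(0)=0$, $|\nabla\varphi|\le\sqrt{nF_1}$, and $1/\kappa$-Lipschitz gradient. This set is convex, and it is compact under locally uniform convergence. Let $\varphi\in\mathcal F$ minimize the continuous functional
$$\mathbb E_\mu\varphi+\log\int e^{-\varphi(y)-\kappa|y|^2/2}\,dy .$$
Put $U=\varphi+\kappa|y|^2/2$ and $q\propto e^{-U}$. The identity $\mathbb E_q\langle y,\nabla U\rangle=n$ gives $\mathbb E_q\|y\|^2\le C_\kappa$.

First-order optimality says that $\varphi$ maximizes $\mathbb E_q\psi-\mathbb E_\mu\psi$ over $\psi\in\mathcal F$. Kantorovich duality and (F4) therefore give
$$n\sqrt{F_1}\,W_1(\mu,q)\le nF_1\kappa+\mathbb E_q\varphi-\mathbb E_\mu\varphi .$$
The inequality $\mathrm{KL}(\mu\,\|\,q)\ge0$ reads $\mathbb E_qU-\mathbb E_\mu U\le h(q)-h(\mu)$. Combining these two bounds with (7) and $\mathbb E_\mu\|y\|^2\le B^2+v$, we get for large $n$
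$$\big(\sqrt{F_1}-\sqrt F\big)W_1(\mu,q)+\tfrac\kappa2\,\mathbb E_q\|y\|^2\le C\kappa .$$
Hence
$$W_1(\mu,q)\le C\kappa,\qquad\mathbb E_q\|y\|^2\le C. \tag{8}$$
Mollifying $\varphi$ at a small enough scale preserves (8) and both bounds on its gradient. So we may assume that $U$ is smooth, with $\lambda$-Lipschitz gradient for $\lambda=2/\kappa$.

**Step 3: Lipschitz images of Gaussians with large entropy.** Draw $X_0\sim q$, and set $\xi=X_0+(2\lambda)^{-1/2}z$. By (F5), the law of $X_0$ given $\xi$ is a $1$-Lipschitz image of a standard Gaussian. Its mean relative entropy with respect to $q$ is $I(X_0;\xi)\le\frac n2\log(1+2\lambda C)$.

Run the iteration in (F6) from $X_0$, and stop at an independent uniform time $t\in[0,\tau]$. Let $\nu_\theta$ be the law of the endpoint given $\theta=(\xi,t)$. Choosing $\tau$ large and then $\gamma$ small, independently of $n$, gives
$$\mathbb E\,\mathrm{FI}(\nu_\theta\,\|\,q)\le\kappa^2n .$$

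Couple the iteration with the stationary Langevin diffusion that has the same starting point and Brownian motion. By (8), increments of this diffusion over time $\gamma$ have root mean square norm at most $C\sqrt\gamma$. Grönwall's inequality gives $W_2(\mathbb E\nu_\theta,q)\le C\lambda\tau e^{\lambda\tau}\sqrt\gamma$. This is at most $\kappa$ after decreasing $\gamma$.

Since $|\nabla U(y)|\le\sqrt{nF_1}+\kappa|y|$, we have $\sqrt{\mathrm{FI}(\nu_\theta)/n}\le\sqrt{F_1}+Y_\theta$, where
$$Y_\theta=\sqrt{\mathrm{FI}(\nu_\theta\,\|\,q)/n}+\kappa\sqrt{\mathbb E_{\nu_\theta}\|y\|^2},\qquad\mathbb EY_\theta\le C\kappa .$$
Condition $\theta$ on $Y_\theta\le\sqrt\kappa$, and let $\bar\nu$ be the resulting mixture. Then $\rho(\mu,\bar\nu)\le C\sqrt\kappa$.

Each remaining $\nu_\theta$ has a smooth positive density, since the last step adds Gaussian noise. There is an integer $L=C_\kappa$ such that $\mathbb E_{\nu_\theta}\|y\|^2\le L$ and $\nu_\theta$ is an $L$-Lipschitz image of $\mathcal N(0,I_{Ln})$. The latter holds because the iteration has a bounded number of steps, each Lipschitz in the state and the noise.

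For small $\kappa$, we also have $\mathrm{FI}(\nu_\theta)\le ne^{4\varepsilon_1}F$. By (F1),
$$h(\nu_\theta)\ge n(H-r_1-2\varepsilon_1).$$

**Step 4: Subsampling the mixture.** The Gaussian Poincaré inequality gives $\operatorname{Var}_{\nu_\theta}(\log\nu_\theta)\le L^2\,\mathrm{FI}(\nu_\theta)=O(n)$. Hence, outside a set of $\nu_\theta$-mass $o(1)$,
$$\nu_\theta\le\omega:=e^{-n(H-r_1-3\varepsilon_1)} .$$
Let $\nu_\theta'$ be the restriction of $\nu_\theta$ to $G_{\varepsilon_1}\cap\{\nu_\theta\le\omega\}$. By (6), the mean mass removed is at most $C\sqrt\kappa+o(1)$.

Draw $M=\lceil e^{n(r_1+5\varepsilon_1)}\rceil$ independent copies of $\theta$. A pointwise variance bound and Cauchy–Schwarz give
$$\mathbb E\int\Big|\frac1M\sum_j\nu'_{\theta_j}-\mathbb E\nu'_\theta\Big|\le\int_{G_{\varepsilon_1}}\sqrt{\frac{\omega\,\mathbb E\nu'_\theta}{M}}\le\sqrt{\frac{\omega\,|G_{\varepsilon_1}|}M}\le e^{-n\varepsilon_1/2}.$$
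So some choice of $\theta_1,\dots,\theta_M$ satisfies $\rho\big(\mu,\frac1M\sum_j\nu_{\theta_j}\big)\le C\sqrt\kappa$.

**Step 5: Counting.** Let $T:\mathbb R^{Ln}\to\mathbb R^n$ be $L$-Lipschitz, with $\mathbb E\|T\|^2\le L$ under the Gaussian measure. Its Jacobian has squared Frobenius norm at most $L^2n$. Hence the part of its Hermite expansion of degree above $k$ satisfies $\mathbb E\|T_{>k}\|^2\le L^2/k$.

Take $k=\lceil4L^2/\kappa^2\rceil$. The part of degree at most $k$ lies in a ball of radius $\sqrt L$ in a space of dimension at most $n(Ln+1)^k$. These maps therefore have a $\kappa$-net of logarithmic size $n^{C_\kappa}$ for the norm $(\mathbb E\|\cdot\|^2)^{1/2}$.

Replacing the $M$ maps by net points assigns each $\mu$ to one of $\exp(Mn^{C_\kappa})$ fixed mixtures, at distance at most $C\sqrt\kappa$. For each pair of a fixed mixture and a value of $H$ that occurs, choose one piece of one distribution with that pair. Put its set $G_{\varepsilon_2}$ into $\mathcal G$.

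Any other piece with the same pair is within $C\sqrt\kappa$ of the chosen one. By (6), it misses this set with probability at most $C\sqrt\kappa/\varepsilon_2+o(1)$, which is below $\varepsilon_2$ for small $\kappa$ and large $n$. Finally,
$$\log\#\mathcal G\le Mn^{C_\kappa}+O(\log n)\le e^{n(r+7\varepsilon_1)} .\qquad∎$$

### C.3 Proof of Lemma 2

Define
$$\mathcal Rf=1_G\,\Phi\Big(\frac{1_Sf}{\Phi1_G}\Big),\qquad K=\mathcal R\Phi\quad\text{on }L^2(G).$$
The operator $K$ has a bounded, symmetric, nonnegative kernel whose rows integrate to at most one. It is compact. It is also positive semidefinite, since $\langle g,Kg\rangle=\int_S(\Phi g)^2/\Phi1_G$. By Cauchy–Schwarz,
$$\Big(\int_S|\Phi g|\Big)^2\le|G|\,\langle g,Kg\rangle. \tag{9}$$
It remains to show that $K$ has few eigenvalues that are not exponentially small.

**Powers of $K$ spread out.** The operator $\mathcal R$ has norm at most $1$ on $L^1$ and at most $e^{n\Delta}$ on $L^\infty$. By Riesz–Thorin interpolation, its norm on $L^\alpha$ is at most $e^{n\Delta(1-1/\alpha)}$. In the notation of (F7), this means that $N_\alpha(\mathcal Rf)\ge e^{-2\Delta}N_\alpha(f)$ for $f\ge0$.

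The density of $\mathcal N(0,\eta I)$ has $N_\alpha=2\pi e\,\eta\,b_\alpha$. By rescaling, (F7) remains true when $f$ has mass less than one. The rows $f_j$ of the kernel of $K^j$ therefore satisfy
$$N_\alpha(f_1)\ge e^{-2\Delta}\,2\pi e\,\eta\,b_\alpha,\qquad N_\alpha(f_{j+1})\ge b_\alpha e^{-2\Delta}\big(N_\alpha(f_j)+2\pi e\,\eta\,b_\alpha\big).$$
Since $b_\alpha\le1$, it follows that
$$N_\alpha(f_j)\ge2\pi e\,\eta\,b_\alpha\sum_{i=1}^j\big(b_\alpha e^{-2\Delta}\big)^i .$$

As $\alpha\downarrow1$ and $j\to\infty$, the right side tends to $\Lambda=2\pi e\,\eta/(e^{2\Delta}-1)$, uniformly in $\Delta$. Fix $\alpha\in(1,3/2]$ and $j$, independently of $n$ and $G$, so that it is at least $e^{-\varepsilon_1/2}\Lambda$.

Set $\omega=(e^{-\varepsilon_1}\Lambda)^{-n/2}$. Then every row satisfies
$$\int_{\{f_j>\omega\}}f_j\le\omega^{1-\alpha}\int f_j^\alpha\le\zeta:=e^{-n(\alpha-1)\varepsilon_1/4}.$$

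**Counting eigenvalues.** Write $K^j=K_1+K_2$, where $K_1$ keeps the kernel values that are at most $\omega$ and $K_2$ keeps the others. Both are symmetric. By Schur's test, $K_2$ has operator norm at most $\zeta$. The squared Hilbert–Schmidt norm of $K_1$ is at most $\omega|G|$.

By Weyl's inequality, the number of eigenvalues of $K^j$ above $2\zeta$ is at most
$$\omega|G|/\zeta^2\le|G|\,\Lambda^{-n/2}e^{\varepsilon_1n}.$$
Let $\Pi$ project onto the corresponding eigenfunctions. On their orthogonal complement, $K$ has norm at most $(2\zeta)^{1/j}$. By (9), the lemma holds for large $n$ with $c_1=(\alpha-1)\varepsilon_1/(16j)$. ∎
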